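# Safe Modeling of Probabilistic Commitments When the Toggle Can Depend on the Recipient: One Time Point Is Tractable, Two Are NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The recipient of a probabilistic commitment usually assumes that the committed condition changes independently of its own trajectory. The commitment makes no such promise: a door may shut exactly when the recipient reaches it. We ask whether the recipient can maximize its worst-case expected value over all such dependence. We consider a finite-horizon MDP and one binary feature that toggles at most once. For a commitment with one time point, we give a strongly polynomial algorithm. With two time points the problem is NP-complete. With any number of time points and total rewards in $[0,1]$, additive error $\varepsilon$ is achievable in time $2^{\tilde O(1/\varepsilon)}$ times a polynomial. The exponent is essentially optimal under the Exponential Time Hypothesis. All of these results hold for both maintenance and enablement commitments.

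## 1 Introduction

A probabilistic commitment lets one agent, the *recipient*, plan around another, the *provider*, without modeling it in detail. The provider promises that a condition will hold at a given time with a given probability. The condition is either to be brought about (*enablement*) or to be preserved (*maintenance*).

Zhang et al. [2019] study how the recipient should fill in what this promise leaves out. Their recipient adopts a *profile*, which gives the probability that the condition toggles at each time step. They show that a simple pessimistic profile never overstates the value of its own plan for enablement, but can fail badly for maintenance. Their diagnosis is that the most damaging moment to lose a condition is just before it is used. As a remedy, they suggest committing to probabilities at several time points. Later work continues the comparison of the two types [Zhang et al., 2020; Zhang et al., 2023].

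When the recipient's dynamics are stochastic, however, "just before it is used" is a random moment, and no profile indexed by the clock describes it. Suppose a robot's own approach stirs the draft that shuts the door. The provider may be keeping its promise exactly, and yet the failures are concentrated where they hurt most. This paper asks whether the recipient can plan against such behavior. Our criterion is worst-case expected value, rather than the suboptimality measured by Zhang et al. [2019].

For one time point it can, exactly and in strongly polynomial time (Theorem 1). The result is an ordinary deterministic policy, together with the best value that the commitment can guarantee. Adding a second time point, the smallest instance of the suggested remedy, makes the problem NP-complete (Theorem 2). We then give nearly matching upper and lower bounds on the cost of approximation (Theorems 3 and 4).

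Several lines of work are close to ours. Mannor et al. [2012] handle an adaptive adversary that deviates a bounded number of times on *every* trajectory, by adding a counter to the state. A commitment instead bounds a *probability*, and the adversary may distribute that probability across trajectories. If toggling were confined to the final step, our problem would be a form of conditional value-at-risk optimization. For weighted reachability, Křetínský and Meggendorfer [2018] solve that problem by enumerating quantiles, and they prove NP-hardness when the number of dimensions is part of the input. Our algorithm allows toggling at every step, and our hardness result needs only two constraints. Our problem is also a special two-player game with several expected-value objectives, a class whose decidability is studied by Brenguier and Forejt [2016].

We borrow four techniques: Lagrangian duality for constrained MDPs [Altman, 1999], indices defined by a break-even payment for stopping [Whittle, 1980], parametric search [Megiddo, 1979], and the repeated folding used in the theory of deep networks [Telgarsky, 2016].

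## 2 Preliminaries

We use the recipient model of Zhang et al. [2019]. A state is a pair $(l,u)$, where $l$ is local and $u\in\{u^+,u^-\}$ is the commitment feature. Local states are partitioned by time step into $L_0=\{l_0\},L_1,\dots,L_H$. The recipient observes $(l_h,u_h)$, takes action $a_h$, moves to $l_{h+1}\sim P_L(\cdot\mid l_h,u_h,a_h)$, and receives $R(l_{h+1})$. Policies may be randomized and history-dependent.

The MDP is given explicitly, with rational data. We write $n$ for the number of local states, and $m$ for $n$ plus the number of nonzero entries of $P_L$.

### 2.1 Commitment Semantics

A commitment with $k$ time points $1\le T_1<\dots<T_k=T\le H$ promises
$$\Pr(u_{T_j}=u^+)\ge p_j,\qquad j=1,\dots,k.$$
For maintenance $u_0=u^+$, and for enablement $u_0=u^-$. The feature toggles at most once, at a step that we denote by $\tau$.

For maintenance the promise reads $\Pr(\tau\le T_j)\le F_j$, with $F_j=1-p_j$. For enablement it reads $\Pr(\tau\le T_j)\ge F_j$, with $F_j=p_j$. After tightening implied constraints, we may assume $F_1\le\dots\le F_k$. With $T_0=F_0=0$, let
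$$I_j=\{T_{j-1}+1,\dots,T_j\},\qquad b_j=F_j-F_{j-1}.$$

Zhang et al. [2019] make two assumptions, which we restate.

**Assumption 1.** Under any profile, an optimal action at $(l,u^-)$ has the same local effect at $(l,u^+)$.

**Assumption 2.** After step $T$ the feature behaves pessimistically. For maintenance it equals $u^-$ from step $T+1$ on. For enablement it no longer changes.

Assumption 2 is in force throughout. Our algorithms do not need Assumption 1, and our hard instances satisfy it.

### 2.2 The Recipient's Safe Value

**Definition 1.** A *reactive profile* $\rho$ assigns to each history $(l_0,a_0,\dots,l_h)$, $1\le h\le T$, the probability that $u$ toggles at step $h$ if it has not toggled earlier. It is *ordinary* if this probability depends only on $h$.

The recipient still sees $u_h$ before choosing $a_h$, and its local dynamics are unchanged. Only the independence of the toggle has been dropped.

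**Definition 2.** Let $v(\pi,\rho)$ be the expected total reward of policy $\pi$ under $\rho$. The *safe value* $w(\pi)$ is the minimum of $v(\pi,\rho)$ over all reactive $\rho$ that satisfy the commitment when the recipient follows $\pi$. We let $w^*=\sup_\pi w(\pi)$.

The *ideal* profile never toggles by step $T$ for maintenance, and toggles at step 1 for enablement. It satisfies every commitment.

For deterministic $\pi$, requiring $\rho$ to satisfy the commitment against *every* policy gives the same $w(\pi)$. Indeed, we can modify $\rho$ to act ideally as soon as the recipient departs from $\pi$. Then no other policy makes any of the events $u_{T_j}=u^-$ more likely than $\pi$ does.

**Example: Walking to a Door.** A robot walks toward an open door and arrives at a uniformly random step in $\{1,\dots,T\}$. Before arriving, it can retreat for reward $3/4$. On arrival it earns 1 if the door is open and 0 otherwise. The maintenance commitment has the single time point $T$ and probability $1/2$.

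Consider walking on until the door is seen to be closed, and retreating in that case. A toggle at a fixed step costs at most $1/4+1/T$ in expectation. So this policy is worth at least $7/8-1/(2T)$ under *every* ordinary profile that satisfies the commitment. Now let the door shut on arrival with probability $1/2$. The commitment holds, but the policy is worth $1/2$, which is less than retreating at once. For $T>4$, even an ordinary profile with the exact distribution of $\tau$ ranks these two policies wrongly.

## 3 Theoretical Analysis

We first replace the commitment by prices. For $l\in L_h$ with $1\le h\le T$, let $Y(l)$ be the optimal future reward if $u$ has toggled. For $l\in L_T$, let $Z(l)$ be the optimal future reward if it has not. Both come from standard dynamic programming.

Suppose the recipient is paid $z_j$ when the toggle falls in $I_j$. Define
$$
C_l(z)=\begin{cases}\max_a\sum_{l'}P_L(l'\mid l,u_0,a)\,V_{l'}(z), & l\in L_h,\ h<T,\\ Z(l), & l\in L_T,\end{cases}
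$$
$$
V_l(z)=R(l)+\min\{Y(l)+z_j,\ C_l(z)\},\qquad l\in L_h,\ h\in I_j, \tag{1}
$$
and let
$$J(z)=C_{l_0}(z)-b\cdot z .$$
Evaluating $J$ takes $O(m)$ operations. Let $\pi_z$ be the deterministic Markov policy that takes maximizing actions in this recursion, and that acts optimally after the toggle and from step $T$ on.

The admissible prices form a cone $\Lambda$. It is given by $z_1\ge\dots\ge z_k\ge0$ for maintenance, and by $z_1\le\dots\le z_k\le0$ for enablement.

**Lemma 1.** For every $z\in\Lambda$ we have $w(\pi_z)\ge J(z)$. Moreover, $w^*=\max_{z\in\Lambda}J(z)$. In particular, a deterministic Markov policy attains $w^*$.

*Proof.* Fix $\pi$. Drawing all of its coins in advance turns a reactive profile into a mixture of finitely many deterministic ones. Conversely, conditioning on the history turns any mixture into an equivalent reactive profile. Hence $w(\pi)$ is the value of a feasible linear program over mixtures.

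Give constraint $j$ the multiplier $\lambda_j$, which is nonnegative for maintenance and nonpositive for enablement. With $z_j=\lambda_j+\dots+\lambda_k$, duality gives
$$
w(\pi)=\max_{z\in\Lambda}\ \min_\rho\Big[v(\pi,\rho)+\sum_j z_j\big(\Pr(\tau\in I_j)-b_j\big)\Big], \tag{2}
$$
where $\rho$ is now unconstrained. For fixed $z$, the bracket is the payoff of a finite zero-sum game of perfect information. By backward induction, its value is $J(z)$ and $\pi_z$ guarantees that value. Therefore $w(\pi)\le\sup_\Lambda J$ and $w(\pi_z)\ge J(z)$.

There are finitely many policies $\pi_z$, so the best of them has safe value $\sup_\Lambda J=w^*$. Its maximizer in (2) attains the supremum of $J$. □

Lemma 1 does not yet give an exact algorithm. The function $J$ need not be concave or convex, and Lemma 4 will show that maximizing and averaging alone can create exponentially many linear pieces.

### 3.1 One Time Point

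Here $z$ is a scalar and $\Lambda$ is a half-line ending at 0. For $l\in L_1\cup\dots\cup L_T$, define the *index*
$$\iota(l)=\inf\{z\in\mathbb R:\ C_l(z)\le Y(l)+z\}.$$
It is the price above which toggling at $l$ stops being worthwhile for the adversary. Lemma 2 states that the indices are the only prices, apart from 0, that the recipient needs to try.

**Lemma 2.** If $k=1$, then $J$ attains its maximum over $\Lambda$ at 0 or at a finite index.

*Proof.* By backward induction, every $V_l$ and $C_l$ is continuous and piecewise linear, with slopes in $[0,1]$. Also, $C_l$ is bounded above by the optimal value when no toggle occurs through step $T$. So $C_l(z)-z$ is nonincreasing and tends to $-\infty$ as $z\to\infty$. It follows that $\iota(l)<\infty$, and that
$$
V_l(z)=\begin{cases}R(l)+Y(l)+z,& z\le\iota(l),\\ R(l)+C_l(z),& z\ge\iota(l).\end{cases}
$$

Cut $\Lambda$ at the indices that it contains. On each resulting closed interval, each minimum in (1) is attained by the same argument throughout. What remains of the recursion consists of affine functions, averages and maxima. Hence $J$ is convex on each interval.

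On a bounded interval, the maximum of $J$ is therefore at an endpoint. On the unbounded interval, $J$ is convex and bounded above by $w^*$, so its maximum is at the finite endpoint. □

**Theorem 1.** For a maintenance or enablement commitment with one time point, $w^*$ and a deterministic Markov policy attaining it can be computed with $O(nm^2)$ arithmetic operations and comparisons, on numbers of polynomial length.

*Proof.* By Lemmas 1 and 2, it suffices to compute each index in $O(m^2)$ operations and then evaluate $J$ at no more than $n+1$ prices.

Fix $l$. For a given number $c$, one run of the recursion decides whether $c\ge\iota(l)$, since this is equivalent to $C_l(c)\le Y(l)+c$.

Now run the recursion with $z$ as an indeterminate. We maintain an interval $[\alpha,\beta]$ that contains $\iota(l)$, initially $[-\infty,\infty]$. We also maintain that every quantity computed so far is a known affine function on this interval. Additions and multiplications by constants preserve this property.

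Suppose two affine functions must be compared. If they cross at some $c\in(\alpha,\beta)$, test whether $c\ge\iota(l)$. If so, set $\beta=c$, and otherwise set $\alpha=c$. One of the two functions now dominates the other on the whole interval, so the comparison is resolved.

There are $O(m)$ comparisons, each costing $O(m)$ operations. At the end, $C_l$ is a known affine function on $[\alpha,\beta]$. The index is the infimum of the real $z$ in this interval with $C_l(z)\le Y(l)+z$.

Every slope and intercept is a partial sum of path probabilities, possibly weighted by rewards, under fixed choices. A path uses each transition at most once, so the product of the input denominators is a common denominator. These numbers thus have polynomial length, and so do their crossing points and their values at those points. □

Theorem 1 supplies for maintenance what the pessimistic profile lacks: a plan and a predicted value that no behavior consistent with the commitment can undercut.

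It also applies inside the original model. If $P_L$ and $\pi$ are deterministic, the history before the toggle is determined by the time step, so reactive and ordinary profiles are equivalent. Thus, for deterministic recipients such as the 1D Walk of Zhang et al. [2019], Theorem 1 finds the deterministic policy with the best worst-case value over ordinary profiles.

### 3.2 Two Time Points

We prove hardness for both commitment types at once, through a simpler problem.

A *core* is a layered MDP on steps $0,\dots,T$ with no feature $u$, together with the following data:

- marked steps $1=d_1<\dots<d_k=T$;
- payoffs $Y^\circ$ on the states at marked steps, and $Z^\circ$ on $L_T$;
- weights $b_j\ge0$ whose sum is at most 1.

Its objective $J^\circ(y)$ is defined for all $y\in\mathbb R^k$ by the recursion above, using $Y^\circ$ and $Z^\circ$. The only change is that toggling is allowed only at the steps $d_j$, at price $y_j$. At other steps $V_l=R(l)+C_l$.

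We call $\Delta>0$ a *bound* for the core if $J^\circ$ attains its maximum at a point with $\|y\|_\infty\le\Delta$, and
$$\sum_{h\ge1}\max_{l\in L_h}|R(l)|+\max\{\|Y^\circ\|_\infty,\|Z^\circ\|_\infty\}\le\Delta.$$

**Lemma 3.** Given a core, a bound $\Delta$, and either commitment type, one can construct in polynomial time an instance with $k$ time points and the same $b$, such that:

1. Assumptions 1 and 2 hold;
2. total rewards lie in an interval of length $O(T\Delta)$;
3. $w^*=\max J^\circ+c_0$, for an explicitly computed constant $c_0$.

*Proof.* Put $D=4\Delta$, and set $Y^\circ=0$ at unmarked steps. For $1\le h\le T+1$, let $B_h=-(T+1-h)D$ for maintenance and $B_h=(T+1-h)D$ for enablement.

At each $l\in L_h$ with $1\le h\le T$, add an *exit* action that pays $Y^\circ(l)+B_h$ and ends the episode. At step $T$, the only core action is to finish, which pays $Z^\circ(l)$. An action that *fails* pays $-(T+2)D$ and ends the episode. Ended episodes continue through reward-free states to the horizon $T+1$. The two types differ as follows.

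- *Maintenance.* Core actions at steps $h\ge1$ fail under $u^-$, and exit always works. Take $T_j=d_{j+1}-1$ for $j<k$, and $T_k=T$.
- *Enablement.* Exit fails under $u^-$, and core actions always work. Take $T_j=d_j$.

Failing is never optimal, and every action that works under $u^-$ has the same effect under $u^+$. So Assumption 1 holds. Claim 2 is immediate. Since $D>2\Delta$, exiting at once is optimal after a toggle, and finishing is optimal at step $T$ without one. Thus $Y(l)=Y^\circ(l)+B_h$ and $Z(l)=Z^\circ(l)$.

Next, for $z\in\Lambda$ the maximum in $C_l$ is attained by a core action. Let $l\in L_h$ with $1\le h<T$.

- For maintenance, prices are nonnegative. Exit yields at most $B_h+\Delta$, while continuing guarantees at least $B_{h+1}-\Delta=B_h+3\Delta$.
- For enablement, let $h+1\in I_j$, so that $z_j$ is the lowest remaining price. A failed exit yields $z_j-(T+2)D$, while continuing guarantees at least $z_j-\Delta$.

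Now substitute $z_j=y_j-B_{d_j}$. Toggling at $d_j\in I_j$ pays $Y^\circ(l)+y_j$, exactly as in the core. Toggling at another step $h\in I_j$ pays $y_j+B_h-B_{d_j}\ge y_j+D$. These extra options can only help the adversary, so
$$J(z)\le J^\circ(y)+c_0,\qquad c_0=\sum_jb_jB_{d_j}.$$
If $\|y\|_\infty\le\Delta$, then $z\in\Lambda$. In that case each extra option pays at least $3\Delta$, whereas $C_l\le\Delta$. The extra options are never used, and equality holds. Lemma 1 now gives claim 3. □

The next lemma makes the recipient's value depend on exponentially fine features of one price $x$. Fix integers $N\ge1$, $K\ge5$ and $\kappa\ge3$. Put
$$t_0=x,\qquad t_{j+1}=K(|t_j|-1),\qquad r=\frac1{\kappa K},\qquad\delta=\frac1{2\kappa}.$$

**Lemma 4.** Suppose two terminal states have values $x$ and $0$. For any $\theta_0,\dots,\theta_N\in[-(\kappa-2),\kappa-2]$, there is a layered MDP with $N+2$ further layers whose top state has reward 0 and optimal value
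$$\Phi_\theta(x)=\frac x2+\delta\sum_{j=0}^N r^j\big(|t_j|+\theta_jt_j\big)$$
for all real $x$. Each layer has at most two states, and each state has at most two actions. The rewards are at most $\delta r^j$ in absolute value in the $(j+2)$-nd layer above the terminals, and are 0 in the first.

*Proof.* Let
$$G_j=\frac x2+\delta\sum_{i<j}r^i(|t_i|+\theta_it_i),\qquad A_j^\pm=G_j+\delta r^j(\theta_j\pm2)t_j.$$
We build states with values $A_j^\pm$ by induction on $j$.

First, $A_0^\pm=(\tfrac12+\delta(\theta_0\pm2))x$, and this coefficient lies in $[0,1]$. So $A_0^\pm$ is the value of a random move to the two terminal states.

Given states with values $A_j^\pm$ and a number $\gamma\in[-1,1]$, create a state with reward $-\delta r^j\gamma$ and two actions. Each action selects one of the two given states. It reaches the selected state with probability $(3+\gamma)/4$, and the other state otherwise. The value of the new state is
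$$
\frac{A_j^++A_j^-}2+\frac{1+\gamma}4\,|A_j^+-A_j^-|-\delta r^j\gamma
=G_{j+1}+\delta r^j\gamma(|t_j|-1)
=G_{j+1}+\delta r^{j+1}\kappa\gamma\,t_{j+1}.
$$
For $j<N$, taking $\gamma=(\theta_{j+1}\pm2)/\kappa$ gives $A_{j+1}^\pm$. For $j=N$, taking $\gamma=0$ gives $G_{N+1}=\Phi_\theta$. □

**Theorem 2.** For either commitment type, deciding whether $w^*$ is at least a given rational number is NP-complete. It is NP-hard already with two time points, under Assumptions 1 and 2, and with $(p_1,p_2)=(\frac12,\frac14)$ for maintenance or $(\frac12,\frac34)$ for enablement.

*Proof.* For membership in NP, guess a deterministic Markov policy, which suffices by Lemma 1. The adversary then faces a constrained MDP. Its value is given by a linear program of polynomial size in occupancy measures [Altman, 1999].

For hardness we reduce from PARTITION, which is NP-complete [Karp, 1972]. Given positive integers $a_0,\dots,a_{N-1}$ with sum $S$, it asks for signs $\sigma_j=\pm1$ with $\sum_j\sigma_ja_j=0$. Take $K=5S$, $M=N+2$ and $\kappa=M+3$, and define
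$$e(x)=|t_N|+\frac1S\Big|\sum_{j<N}a_jt_j\Big|.$$

*Step 1: the function $e$ encodes the instance.* If $|t_{j+1}|\le2$, then $|t_j|=1+t_{j+1}/K$ is within $2/K$ of 1. So $|t_N|\le2$ implies that every $t_j$ with $j<N$ is within $2/K$ of its sign. In particular, $|t_j|\le2$ for all $j$.

Conversely, every sign vector $\sigma$ occurs for some $x$ with $t_N=0$: define $t_j=\sigma_j(1+t_{j+1}/K)$ backward. Such an $x$ has $e(x)\le2$. Hence $e$ attains its minimum at a point where all $|t_j|\le2$.

If $\sigma$ solves the instance, the corresponding $x$ has $e(x)\le2/K$. If $e(x)\le2/K$, the signs $\sigma_j$ of the $t_j$ satisfy $|\sum_j\sigma_ja_j|\le4S/K<1$, so this integer is 0. Thus the instance is solvable if and only if $\min e\le2/K$.

*Step 2: the core.* Let $Q=\sum_{j=0}^Nr^j|t_j|$, and define $M$ functions
$$
g_j=Mr^jt_j\ \ (0\le j<N),\qquad g_N=(M+1)r^Nt_N,\qquad g_{N+1}=\frac{r^N}{S}\sum_{j<N}a_jt_j .
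$$
They are chosen so that
$$MQ-\sum_i|g_i|=-r^Ne(x). \tag{3}$$
Each of the $2M$ functions $f_i^\pm=x/2+\delta(Q\pm g_i)$ has the form $\Phi_\theta$, with all $|\theta_j|\le M+1=\kappa-2$. Build an MDP for each of them by Lemma 4.

The core has $T=N+3$, marked steps $1$ and $T$, and $b=(\frac12,\frac14)$. From $l_0$ it moves uniformly to the top states of the $2M$ MDPs, and these states have $Y^\circ=0$. The two terminal states have reward 0, with $(Y^\circ,Z^\circ)=(0,2)$ and $(2,0)$. Writing $x=y_2$, their values are $\min(x,2)$ and $\min(x+2,0)$. These are at most $x$ and $0$, with equality when $|x|\le2$. The recursion is monotone, so
$$
J^\circ(y)\le\frac1{2M}\sum_{i,\pm}\min\{y_1,f_i^\pm(x)\}-\frac{y_1}2-\frac x4, \tag{4}
$$
with equality when $|x|\le2$.

*Step 3: its maximum.* For each $i$,
$$\min\{y_1,f_i^+\}+\min\{y_1,f_i^-\}\le y_1+\frac x2+\delta(Q-|g_i|).$$
Equality holds for all $i$ simultaneously when $y_1=x/2+\delta Q$. Substituting into (4) and using (3) gives
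$$J^\circ(y)\le-\frac{\delta r^N}{2M}\,e(x).$$
At a minimizer of $e$ we have $|x|\le2$ and $|x/2+\delta Q|\le2$, and equality is attained there. Hence
$$\max J^\circ=-\frac{\delta r^N}{2M}\min e,$$
and $\Delta=3$ is a bound for the core. All numbers have polynomial length. Lemma 3 and Step 1 complete the reduction. □

Comparing Theorems 1 and 2 shows what the second time point changes. With one price, each state's toggling decision switches at most once as the price varies. With two, the best price for the first time point varies with the second, and a state's decision can switch exponentially often along the way.

### 3.3 Many Time Points

The gap in the reduction above is exponentially small, which leaves room for approximation.

**Theorem 3.** Suppose every trajectory has total reward in $[0,1]$, and let $0<\varepsilon\le1/2$ be rational. For either commitment type, a deterministic Markov policy with $w(\pi)\ge w^*-3\varepsilon$ can be found with at most $(1+\varepsilon^{-2})^{k'}$ runs of recursion (1), where
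$$k'=\min\{k,\ 2+\varepsilon^{-1}\ln(1/\varepsilon)\}.$$
The running time is thus polynomial in the input size and $1/\varepsilon$ for fixed $k$. For arbitrary $k$, it is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial.

*Proof.* The constraints have the form $\Pr(E_j)\le q_j=1-p_j$, where the events $E_j=\{u_{T_j}=u^-\}$ are nested. Round $\max(q_j,\varepsilon)$ up to the nearest power $q'_j$ of $1-\varepsilon$. Among constraints with equal $q'_j$, the one with the largest event implies the others. Keep only those constraints and the one at time $T$. At most $k'$ remain. Let $w'$ and $J'$ refer to this weaker commitment.

We claim that for every $\pi$,
$$w'(\pi)\le w(\pi)\le w'(\pi)+2\varepsilon. \tag{5}$$
The first inequality is clear. For the second, take a profile that satisfies the weaker commitment under $\pi$, and repair it in two steps.

1. With probability $\varepsilon$, use the ideal profile instead. Now $\Pr(E_j)\le(1-\varepsilon)q_j'\le\max(q_j,\varepsilon)$ for all $j$.
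2. If some $q_j<\varepsilon$, let $E_i$ be the largest event among these. For maintenance, cancel any toggle at steps up to $T_i$, and in that case do not toggle through step $T$. For enablement, force a toggle at $T_i$ if none has occurred.

The second step makes $E_i$ impossible and increases no $\Pr(E_j)$, so the original commitment now holds. Each step alters the trajectory with probability at most $\varepsilon$. This proves (5).

Let $z$ maximize $J'$ over $\Lambda$, with multipliers $\lambda_j$ as in Lemma 1. Using the ideal profile in the priced game gives
$$0\le J'(z)\le1-\sum_j|\lambda_j|q'_j.$$
Since every $q'_j\ge\varepsilon$, all $|z_j|\le1/\varepsilon$. Round each $z_j$ toward 0 to a multiple of $\varepsilon$. The result stays in $\Lambda$. The bracket in (2) changes by at most $\varepsilon$, because the two sums $\sum_jz_j\Pr(\tau\in I_j)$ and $b\cdot z$ each move by at most $\varepsilon$, in the same direction.

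There are at most $(1+\varepsilon^{-2})^{k'}$ such grid points. By Lemma 1 and (5), the best of them, $\hat z$, satisfies
$$w(\pi_{\hat z})\ge w'(\pi_{\hat z})\ge J'(\hat z)\ge\max_\pi w'(\pi)-\varepsilon\ge w^*-3\varepsilon.\qquad\square$$

Our lower bound uses two published results.

- The Exponential Time Hypothesis (ETH) implies that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [Impagliazzo et al., 2001].
- There are a constant $\gamma_0>0$ and a polynomial-time map from such formulas to a multigraph with $s\cdot\mathrm{polylog}(s)$ vertices and a number $c$, with the following property. The largest cut contains at least a fraction $c$ of the edges if the formula is satisfiable, and at most $c-\gamma_0$ otherwise. This is the quasi-linear PCP of Dinur [2007], followed by the linear-size reductions of Papadimitriou and Yannakakis [1991].

**Theorem 4.** Assume ETH, and fix $\eta>0$ and either commitment type. When $k$ is part of the input, no algorithm estimates $w^*$ within $\varepsilon$ in time $2^{O(\varepsilon^{-(1-\eta)})}$ times a polynomial in the input size. This holds even under Assumptions 1 and 2, with total rewards in $[0,1]$.

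*Proof.* Take a multigraph with edges $\mathcal E$ and vertices $2,\dots,T$. We build a core with zero rewards in which every step is marked.

For each vertex $i$ and each $\xi\in\{0,1\}$, let *chain* $(i,\xi)$ be a deterministic path through steps $2,\dots,T$. It has $Y^\circ=0$ at step $i$, $Y^\circ=1$ at the other steps, and $Z^\circ=\xi$. Its value is at most $\min(y_i,\xi)$, with equality if $y\ge0$.

From $l_0$, draw a uniform edge $\{i,j\}$ and move to one of three equally likely states, each with $Y^\circ=1$. At the first, the recipient chooses between chains $(i,1)$ and $(j,1)$. The other two lead to chains $(i,0)$ and $(j,0)$. Set $b_1=0$ and $b_i=\deg(i)/(6|\mathcal E|)$. Then
$$
J^\circ(y)\le\frac1{3|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\Big[\max\{\min(y_i,1),\min(y_j,1)\}+\min(y_i,0)+\min(y_j,0)-\frac{y_i+y_j}2\Big],
$$
with equality if $y\ge0$.

Each bracket is increasing in a coordinate that is below 0, and decreasing in a coordinate that is above 1. On $[0,1]^2$ it equals $|y_i-y_j|/2$, which is convex. So the maximum is attained at a 0–1 vector, and it equals one sixth of the largest cut fraction. Thus $\Delta=1$ is a bound for the core.

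Apply Lemma 3 and rescale the total rewards to $[0,1]$. Satisfiable and unsatisfiable formulas then give values of $w^*$ on opposite sides of a known gap of width $\Omega(1/T)$. An algorithm as in the statement, run with $\varepsilon=\Theta(1/T)$, would decide 3-SAT in time $2^{O(T^{1-\eta})}\,\mathrm{poly}(s)=2^{o(s)}$. □

## 4 Conclusion

We have studied a recipient that relies on a commitment without assuming that the toggle is independent of its own trajectory. With one time point, it can compute its best guarantee exactly by trying one price per state, and it needs neither memory nor randomization. With two time points, exact planning is NP-complete. With many, the cost of additive error $\varepsilon$ is exponential in roughly $1/\varepsilon$, assuming ETH for the lower bound.

Earlier work found maintenance harder to model than enablement, and proposed more detailed commitments in response. For exact worst-case planning against reactive profiles, the boundary lies elsewhere. The two types have the same complexity classification, and it is the added detail that makes the recipient's problem hard.

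## References

[Altman, 1999] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[Brenguier and Forejt, 2016] R. Brenguier and V. Forejt. Decidability results for multi-objective stochastic games. arXiv:1605.03811, 2016.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[Křetínský and Meggendorfer, 2018] J. Křetínský and T. Meggendorfer. Conditional value-at-risk for reachability and mean payoff in Markov decision processes. In *LICS*, 2018.

[Mannor et al., 2012] S. Mannor, O. Mebel, and H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML*, 2012.

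[Megiddo, 1979] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4):414–424, 1979.

[Papadimitriou and Yannakakis, 1991] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[Whittle, 1980] P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2):143–149, 1980.

[Zhang et al., 2019] Q. Zhang, E. Durfee, and S. Singh. Computational strategies for the trustworthy pursuit and the safe modeling of probabilistic maintenance commitments. In *IJCAI Workshop on Artificial Intelligence Safety*, 2019.

[Zhang et al., 2020] Q. Zhang, E. Durfee, and S. Singh. Modeling probabilistic commitments for maintenance is inherently harder than for achievement. In *AAAI*, 2020.

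[Zhang et al., 2023] Q. Zhang, E. Durfee, and S. Singh. Risk-aware analysis for interpretations of probabilistic achievement and maintenance commitments. *Artificial Intelligence*, 317:103864, 2023.
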